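# A REGULARITY THRESHOLD FOR M-STATIONARY LIMITS IN THE PENALIZED OPTIMAL CONTROL OF SIGNORINI'S PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Rademacher and Rosin regularize the optimal control of Signorini's problem by a cubic penalty and obtain a limit system of C-stationary type. We study how far this system can be improved if the regularized points are local minimizers. We consider homogeneous isotropic elasticity in two and three dimensions, a smooth closed contact boundary, a tracking functional, and unconstrained distributed controls. Take any smooth tracking data whose contact-free adjoint state points outward somewhere on the contact boundary. We construct a gap function, lying in $H^{2-\delta}\cap C^{3/2-\delta}$ for all small $\delta>0$, and local minimizers along a sequence of penalty parameters whose limit is not M-stationary. Their Hessians are uniformly coercive. Conversely, if the gap function lies in $H^{2+s}$ for some $s>0$ and the tracking data lie in $H^1$, then every strong limit of local minimizers is M-stationary. The critical Sobolev exponent is therefore $2$. The endpoint itself remains open.

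## 1. INTRODUCTION

Forming processes such as rolling lead to optimal control problems in which an elastic body touches a rigid tool along its surface. The control-to-state map is not differentiable, so the contact condition is usually replaced by a penalty. The penalized problems are not convex, and a descent method can only be expected to find local minimizers. It is thus important to know which conditions their limits satisfy.

For Signorini's problem with a cubic penalty, Rademacher and Rosin [11, Thm. 3.4] derive a limit system of C-stationary type. Corresponding results for the obstacle problem are given in [13]. Such systems allow both multipliers to have the wrong sign where the body touches the obstacle without pressure. M-stationarity excludes exactly this case.

In finite dimensions, second-order information closes the gap. Scholtes [14] shows for his relaxation, under a linear independence condition, that limits of second-order stationary points are M-stationary. See also [8] for smoothing methods.

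In Sobolev spaces, the contact set may disintegrate into many small pieces, which produce the "strange term" of Cioranescu and Murat [6]. Harder and Wachsmuth [10] use this effect to show that the limiting normal cone of the obstacle problem is very large. Their sequences are not required to solve a control problem. Alphonse and Wachsmuth [2] describe the limits of penalized derivatives by capacitary measures. Wachsmuth [17] obtains M-stationarity under a hypothesis of convergence in capacity. To our knowledge, it has not been decided whether the strange term can occur along local minimizers of the penalized Signorini control problem with fixed data.

For a tracking functional and a smooth closed contact boundary, the answer depends on the obstacle. Theorem 3.2 gives a counterexample with smooth tracking data and a gap function just below $H^2\cap C^{1,1/2}$. It also shows that the weak convergence of the adjoint states in [11] cannot be made strong. Theorem 3.3 proves M-stationarity for gap functions in $H^{2+s}$ and tracking data in $H^1$, so the Sobolev exponent of the example cannot be raised. It requires no strict complementarity and no regularity of the contact set. Nor does it require the sign condition of [11, Assumption 4.1.1], which is violated in the experiments reported there.

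Section 2 introduces the problem and reduces it to the contact boundary. Section 3 treats the regularization and states both theorems. The counterexample is constructed in Section 4, and the positive result is proved in Section 5. A conclusion and an appendix with one technical estimate follow.

## 2. PROBLEM FORMULATION

2.1. **Signorini's problem.** Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. The contact boundary $\Gamma$ is a connected component of $\partial\Omega$ of class $C^\infty$. The body is clamped on a nonempty relatively open set $\Gamma_D\subset\partial\Omega\setminus\Gamma$. An elastic coating of a rigid core is an example. We set

$$V^0=L^2(\Omega)^d,\qquad V=\{v\in H^1(\Omega)^d: v|_{\Gamma_D}=0\}.$$

By $A:V\to V'$ we denote the Lamé operator with constants $\mu_m>0$ and $\lambda_m>-2\mu_m/d$. It is symmetric and coercive. With the outer normal $n$, let $Bv=-v\cdot n|_\Gamma$.

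The norm of $V^0$ is $\|\cdot\|$, and that of $H^\sigma=H^\sigma(\Gamma)$ is $\|\cdot\|_\sigma$. Function spaces, integrals, $\nabla$ and $\Delta$ refer to $\Gamma$ unless stated otherwise.

Given a gap function $\psi\in H^{3/2}$ and a force $q\in V^0$, Signorini's problem reads

$$Au=q+B^*\lambda,\qquad G:=\psi+Bu\ge0,\qquad \lambda\ge0,\qquad\langle\lambda,G\rangle=0. \tag{1}$$

It has a unique solution $(u,\lambda)\in V\times H^{-1/2}$.

2.2. **Reduction to the contact boundary.** We define

$$T=BA^{-1},\qquad N=BA^{-1}B^*,\qquad\Lambda=N^{-1},\qquad L=(1-\Delta)^{1/2}.$$

Then $G=\psi+Tq+N\lambda$, and $\Lambda$ is symmetric and coercive on $H^{1/2}$. Let $\Phi(r)=\log(1/r)$ for $d=2$ and $\Phi(r)=1/r$ for $d=3$.

The Lamé system has no maximum principle, but $\Lambda$ has one up to lower order terms. The underlying link with the half-Laplacian goes back to Schumann [15], see also [12].

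**Lemma 2.1.**

(a) *The operator $T$ is bounded from $V^0$ to $H^{3/2}$ and from $H^1(\Omega)^d$ to $H^{5/2}$. It has a bounded right inverse $R:H^{3/2}\to V^0$.*

(b) *The operator $N$ is a classical pseudodifferential operator whose principal symbol is a positive constant times $|\xi|^{-1}$. Near the diagonal, its kernel is $C_N\Phi(\operatorname{dist}(x,y))(1+o(1))$ with $C_N>0$.*

(c) *There are constants $C_0,C_1$ such that $\Lambda_0:=\Lambda+M$, where $Mv=C_1v-C_0\int v$, satisfies $\Lambda_01\ge1$ and*

$$\langle\Lambda_0v,z\rangle=\frac12\iint\mathsf k(x,y)\,(v(x)-v(y))(z(x)-z(y))+\int(\Lambda_01)\,vz \tag{2}$$

*for $v,z\in H^{1/2}$. The kernel $\mathsf k$ is symmetric and lies between two positive multiples of $\operatorname{dist}(x,y)^{-d}$.*

*Proof.* The bounds in (a) are elliptic regularity near $\Gamma$. The traction equals an invertible matrix times $\partial_nv$, plus tangential derivatives. Hence the trace theorem assigns to $z\in H^{3/2}$ a field $v\in H^2(\Omega)^d$, supported near $\Gamma$, with $Bv=z$ and zero traction. We set $Rz=Av$.

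The Neumann-to-Dirichlet map of an elliptic boundary problem is a classical pseudodifferential operator whose principal symbol is that of the half-space problem [4]. By isotropy, its normal-normal entry is a constant times $|\xi|^{-1}$, and the constant is positive by coercivity. Fourier inversion gives (b).

In the same way, the kernel of $\Lambda$ is asymptotic to a negative multiple of $\operatorname{dist}(x,y)^{-d}$. For smooth $v,z$, the operator $[[\Lambda,v],z]$ has order $-1$, so its kernel is integrable. Evaluating $\langle[[\Lambda,v],z]1,1\rangle$ gives (2) for $\Lambda$, with $-\mathsf k$ equal to the kernel of $\Lambda$ off the diagonal. Adding $M$ increases $\mathsf k$ by $C_0$. We choose first $C_0$ and then $C_1$ large. □

The same argument gives a formula (2) for $L$, with a kernel bounded in modulus by $C\mathsf k$. For $z\in C^{1,s}$ with $s>0$ and $\nabla z(x)=0$, we also have the pointwise formula

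$$\Lambda_0z(x)=(\Lambda_01)(x)\,z(x)+\int\mathsf k(x,y)(z(x)-z(y))\,\mathrm dy. \tag{3}$$

2.3. **Optimization problem.** For $\alpha>0$ and $u_D,q_D\in V^0$ we consider

$$\min_{q\in V^0}F(q):=\frac12\|u-u_D\|^2+\frac\alpha2\|q-q_D\|^2\quad\text{s.t. (1)}. \tag{P}$$

We use the following facts from potential theory [1]. If $m\in H^{-1/2}$ is a nonnegative measure and $v\in H^{1/2}$, then $m$-almost every point is a Lebesgue point of $v$. Representing $v$ by its Lebesgue values, we have $\langle m,v\rangle=\int v\,\mathrm dm$.

**Definition 2.2.** *Let $\bar q\in V^0$, and let $\bar u,\bar\lambda,\bar G$ be given by (1). We call $\bar q$ C-stationary if there are $\bar p\in V$ and a signed measure $\bar\mu$ with $|\bar\mu|\in H^{-1/2}$ such that*

$$A\bar p=\bar u-u_D-B^*\bar\mu,\qquad\bar p+\alpha(\bar q-q_D)=0,$$

*and such that $\bar\theta:=B\bar p$ satisfies, in the sense of measures,*

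$$\bar\theta\bar\lambda=0,\qquad\bar G\bar\mu=0,\qquad\bar\theta\bar\mu\ge0. \tag{4}$$

*We call $\bar q$ M-stationary if, in addition, $\bar\theta\ge0$ holds $|\bar\mu|$-almost everywhere.*

Thus M-stationarity means that, pointwise, either both multipliers are positive or their product vanishes, cf. [17]. The multipliers are uniquely determined by $\bar q$. Integrating (4) gives condition (15f) of [11], up to sign conventions.

## 3. REGULARIZATION

3.1. **Known and preliminary results.** As in [11], we replace (1) by

$$Au=q+B^*\lambda,\qquad\lambda=\gamma^3w^3,\qquad w=\max(-G,0),\qquad G=\psi+Bu. \tag{5}$$

The resulting reduced functional is $F_\gamma$. We abbreviate

$$c=3\gamma^3w^2,\qquad b=6\gamma^3w. \tag{6}$$

If $\gamma\to\infty$ and the controls converge in $V^0$, then $(u,\lambda)$ converges in $V\times H^{-1/2}$ to the solution of (1), see [11, Sect. 3.1].

The kernel of $N$ is bounded from below. Hence $G$ is bounded from below, so $\lambda$ is bounded and $G$ is continuous. The linearization $v\mapsto v+N(cv)$ is an injective compact perturbation of the identity on $C(\Gamma)$. By the implicit function theorem, $F_\gamma$ is twice continuously differentiable in $(q,\psi)\in V^0\times C(\Gamma)$.

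A control is stationary for $F_\gamma$ if and only if

$$Ap=u-u_D-B^*\mu,\qquad p+\alpha(q-q_D)=0,\qquad\theta=Bp,\qquad\mu=c\theta \tag{7}$$

for some $p\in V$. Differentiating (5) twice and using (7), we get

$$F_\gamma''(q)h^2=\alpha\|h\|^2+\|u_h\|^2+\int b\,\theta\,v^2,\qquad(\Lambda+c)v=\Lambda Th. \tag{8}$$

Here $u_h$ is the linearized state, $v=Bu_h$, and $\|u_h\|\le C\|h\|$ uniformly in $c$. The integral in (8) is the term controlled by Assumption 4.1.1 of [11].

**Lemma 3.1.** *Let $0\le c\in L^\infty$. Then $(\Lambda_0+c)z\ge0$ implies $z\ge0$. The solution of*

$$(\Lambda_0+c)\,\omega=1 \tag{9}$$

*satisfies $0\le\omega\le1$ and $\|\omega\|_{1/2}+\int c\omega\le C$. If $\theta+N(c\theta)=\Pi\in H^{5/2}$, then*

$$\|(\Lambda_0+c)\theta\|_{L^\infty}\le C\|\Pi\|_{5/2},\qquad|\theta|\le C\|\Pi\|_{5/2}\,\omega.$$

*The constants do not depend on $c$.*

*Proof.* The comparison principle follows from (2) by testing with the negative part of $z$. It gives $0\le\omega\le1$. Testing (9) with $\omega$ and with $1$ gives the other two bounds on $\omega$.

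Let $\|\Pi\|_{5/2}\le1$. The right hand side of $(\Lambda+c)\theta=\Lambda\Pi$ is bounded in $H^{3/2}\subset L^\infty$. Hence $\theta$ is bounded in $H^{1/2}\subset L^4$, and

$$f:=(\Lambda_0+c)\theta=\Lambda\Pi+M\theta$$

is bounded in $L^4$. By comparison, $|\theta|\le\Lambda_0^{-1}|f|$, which is bounded in $W^{1,4}\subset L^\infty$. Thus $f$ is bounded in $L^\infty$. A second comparison gives $|\theta|\le C\omega$. □

3.2. **Main results.** Let $(q^\circ,u^\circ,p^\circ)$ solve the optimality system of the problem without contact, i.e. with $\lambda=\mu=0$. Put $\theta^\circ=Bp^\circ$. For $0<\delta<1/4$, let

$$Y_\delta=H^{2-\delta}\cap C^{1,1/2-\delta}.$$

**Theorem 3.2.** *Let $u_D,q_D\in C^\infty(\bar\Omega)^d$ be such that $\theta^\circ$ is negative at some point of $\Gamma$. Then there are a gap function $\psi\in\bigcap_\delta Y_\delta$, parameters $\gamma_k\to\infty$ and controls $q_k\to\bar q$ in $V^0$ with the following properties.*

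1. *It holds $F_{\gamma_k}'(q_k)=0$ and $F''_{\gamma_k}(q_k)h^2\ge\frac\alpha2\|h\|^2$ for all $h\in V^0$. In particular, $q_k$ is a strict local minimizer.*
2. *The limit is C-stationary with $\bar\lambda=0$, $\bar\mu\le0$ and $\bar\mu\ne0$. The function $\bar\theta$ is continuous and negative on $\operatorname{supp}\bar\mu$. Hence $\bar q$ is not M-stationary. Moreover, $F$ has a negative directional derivative at $\bar q$.*
3. *No subsequence of the adjoint states converges strongly in $V$.*

Such tracking data exist on every domain as above. Take a smooth field $p^\circ$, supported near $\Gamma$, with $p^\circ=n$ and zero traction on $\Gamma$. Then $u_D=-Ap^\circ$ and $q_D=p^\circ/\alpha$ give $q^\circ=u^\circ=0$ and $\theta^\circ=-1$.

**Theorem 3.3.** *Let $\psi\in H^{2+s}$ for some $s>0$, and let $u_D,q_D\in H^1(\Omega)^d$. Suppose that $\gamma_k\to\infty$, that $q_k\to\bar q$ in $V^0$, and that*

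$$F'_{\gamma_k}(q_k)=0,\qquad F''_{\gamma_k}(q_k)h^2\ge-C\|h\|^2\quad\forall h\in V^0 \tag{10}$$

*with $C$ independent of $k$. Then $\bar q$ is M-stationary.*

Local minimizers satisfy (10) with $C=0$. Even for smooth data, their limit need not be a local minimizer of (P). Indeed, take the data above, $\psi=0$ and $q_k=0$. Then $F''_{\gamma_k}(0)\ge\alpha$. For $t>0$, the control $-tRN1$ has $G=0$ and $\lambda=t$ in (1), and $F$ has the derivative $\int\theta^\circ<0$ along this ray.

## 4. A COUNTEREXAMPLE BELOW $H^2$

In this section we prove Theorem 3.2. We start from a C-stationary point whose multipliers are both negative. A small change of the obstacle splits it into two such points with disjoint contact sets. One of them is turned into a local minimizer of a penalized problem, and the procedure is repeated with the other.

4.1. **Representation of the optimality system.** We first regard $\lambda$ and $\mu$ as given and solve the linear equations in (5) and (7). With $E=(1+\alpha^{-1}A^{-2})^{-1}$ on $V^0$, the solution is

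$$u=u^\circ+E(T^*\lambda+\alpha^{-1}A^{-1}T^*\mu),\qquad p=p^\circ+E(A^{-1}T^*\lambda-T^*\mu).$$

The control $q[\lambda,\mu]:=q_D-p/\alpha$ depends continuously on $(\lambda,\mu)\in H^{-3/2}\times H^{-3/2}$. Taking traces, we obtain

$$G=\psi+Bu^\circ+P\lambda+Q\mu,\qquad\theta=\theta^\circ+\alpha Q\lambda-P\mu, \tag{11}$$

where

$$P=BET^*=N-\alpha^{-1}TA^{-1}ET^*,\qquad Q=\alpha^{-1}TET^*.$$

The functions $Bu^\circ$ and $\theta^\circ$ are smooth. By the spectral theorem and Lemma 2.1(a), $P$ is symmetric and coercive on $H^{-1/2}$, and $Q$ is symmetric and coercive on $H^{-3/2}$. Moreover, $N-P$ maps $H^{-3/2}$ to $H^{5/2}$.

Both $P$ and $Q$ are entries of the Neumann-to-Dirichlet map of the elliptic system for $(u,p)$. They are therefore classical pseudodifferential operators. It follows that the kernel of $P$ has the asymptotics of Lemma 2.1(b), and that $Q$ has order $-3$ with a positive, even principal symbol $\mathsf q(x,\xi)$.

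We fix a coordinate disc $D\subset\Gamma$ with $\theta^\circ<0$ on $\bar D$. For $d=2$, discs are intervals. We write $|\nu|_*=\|\nu\|_{-1/2}+\|P\nu\|_{L^\infty}$.

**Definition 4.1.** *A pair $(\psi,\nu)\in C^\infty(\Gamma)\times C_c^\infty(D)$ is admissible if $\nu\ge0$, $\nu\ne0$, and*

$$g:=\psi+Bu^\circ-Q\nu\ge0,\qquad g\nu=0,\qquad\theta^\circ+P\nu<0\ \text{ on }\bar D.$$

*We call $g$ the gap of the pair.*

By (11), the control $q[0,-\nu]$ is then C-stationary and not M-stationary. Any sufficiently small bump $\nu_0$, together with $\psi_0=Q\nu_0-Bu^\circ$, forms an admissible pair.

4.2. **Splitting of the contact set.**

**Lemma 4.2.** *Let $(\psi,\nu)$ be admissible and $\varepsilon>0$. There are admissible pairs $(\psi',\nu_+)$ and $(\psi',\nu_-)$ whose gaps satisfy $g_++g_->0$ on $\Gamma$, and*

$$\|\psi'-\psi\|_{C^2}+|\nu_\pm-\nu|_*\le\varepsilon.$$

*Proof.* The function $\nu$ is a uniform limit of functions $\chi^{28}$ with $0\le\chi\in C_c^\infty(\{\nu>0\})$. The operator $Q$ is bounded from $L^\infty$ to $C^2$. Keeping $g$ and changing $\psi$ slightly, we may thus assume that $\nu=\chi^{28}$ and that $g=0$ near $\operatorname{supp}\chi$. We work in the coordinates of $D$ with a small parameter $\ell>0$.

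*Stripes.* Let $I_+(\rho)=[-\rho,\rho]+2\pi\mathbb Z$ and $I_-(\rho)=I_+(\rho)+\pi$. Choose a smooth, even, $2\pi$-periodic function $a_+\ge0$ of mean one, supported in $I_+(1/4)$. Put $a_-=a_+(\cdot-\pi)$. The Fourier coefficients of $a_+$ satisfy $|\hat a_m|\le1$ and $\hat a_1\ge\cos\frac14$. Therefore

$$\beta(t):=4\sum_{m\ge1\text{ odd}}\hat a_m\,m^{-3}\cos mt$$

satisfies $\pm\beta\ge4(\cos\frac14\cos1-0.06)>1$ on $I_\pm(1)$. We set

$$\nu^0_\pm=\chi^{28}a_\pm(x_1/\ell),\qquad z^0=Q(\nu^0_+-\nu_-^0).$$

With the full symbol $\sigma_Q$ of $Q$, we have the standard expansion

$$Q(\nu e^{ix\cdot\xi})=e^{ix\cdot\xi}\sum_{|\iota|<28}\frac1{\iota!}\,\partial_\xi^\iota\sigma_Q(x,\xi)\,(-i\partial)^\iota\nu+O(|\xi|^{-31}).$$

We apply it to each Fourier mode and use $|\partial^\iota\nu|\le C\chi^{28-|\iota|}$. On compact subsets of $D$ this gives

$$\bigl|z^0-\ell^3\,\mathsf q(x,e_1)\,\chi^{28}\beta(x_1/\ell)\bigr|\le C\ell^4(\chi+\ell)^{27}.$$

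By Young's inequality, we have there

$$\pm z^0\ge-C\ell^{31}\qquad\text{if }x_1/\ell\in I_\pm(1). \tag{12}$$

Outside any fixed neighborhood of $\operatorname{supp}\chi$, it holds $z^0=O(\ell^{31})$. The same expansion for the derivatives gives $\|z^0\|_{C^j}\le C\ell^{3-j}$ for $j\le2$.

We fix $\varphi\in C_c^\infty(D;[0,1])$ equal to one near $\operatorname{supp}\chi$. We also fix two smooth $2\pi$-periodic functions:

- $\varsigma$ with $|\varsigma|\le1$ and $\varsigma=\pm1$ on $I_\pm(1)$;
- $\eta\ge0$ with $\eta=0$ on $I_\pm(1/2)$ and $\eta=1$ outside $I_+(1)\cup I_-(1)$.

Let $\varsigma_\ell=\varphi\,\varsigma(x_1/\ell)$ and $\eta_\ell=\varphi\,\eta(x_1/\ell)$.

*Correction of the sign.* Let $S_\pm=\operatorname{supp}\chi\cap\{x_1/\ell\in I_\pm(1/4)\}$. Let $v$ minimize $\langle Q^{-1}v,v\rangle$ among all $v\in H^{3/2}$ with $\pm v\ge3$ on $S_\pm$. Comparison with $3\varsigma_\ell$ gives $\|v\|_{3/2}\le C\ell^{-3/2}$. By the variational inequality, $Q^{-1}v$ is the difference of two nonnegative measures supported on $S_+$ and $S_-$.

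We mollify these measures with radius $r=\ell^7$ and call the results $\tau_\pm$. Let $\tau=\tau_+-\tau_-$. Then

$$\|\tau\|_{L^\infty}\le C\|\tau\|_{3/2}\le Cr^{-3}\ell^{-3/2},$$

$$\|Q\tau-v\|_{L^\infty}\le C\|\tau-Q^{-1}v\|_{-7/4}\le Cr^{1/4}\ell^{-3/2}=C\ell^{1/4}.$$

Since $\|v\|_{C^{1/4}}\le C\ell^{-3/2}$, we get $\pm Q\tau\ge2$ within distance $3r$ of $S_\pm$. We define

$$\nu_\pm=\nu^0_\pm+\ell^{30}\tau_\pm,\qquad z=Q(\nu_+-\nu_-).$$

By (12), $\pm z>0$ within distance $3r$ of $S_\pm$. Moreover, $|z-z^0|\le C\ell^{57/2}$, and $\|z\|_{C^j}\le C\ell^{3-j}$ for $j\le2$.

*The new obstacle.* Let $\kappa\ge0$ be smooth, zero within distance $r$ of $S_+\cup S_-$ and one beyond distance $3r$, with $\|\kappa\|_{C^2}\le Cr^{-2}$. With a constant $C_2$ such that $2|z|\le C_2\ell^3$, put

$$y=\varsigma_\ell\,z+C_2\ell^3\eta_\ell+\ell^{28}\kappa.$$

Then $\|y\|_{C^2}\le C\ell$, and $y=\pm z$ on $\operatorname{supp}\nu_\pm$.

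We claim that $y\ge|z|$ and $y>0$ for small $\ell$. Within distance $3r$ of $S_\pm$, we have $\varsigma_\ell z=|z|>0$. Elsewhere $\kappa=1$, and there are three cases.

- If $\varphi<1$, then $|z|\le C\ell^{57/2}$.
- If $\varphi=1$ and $x_1/\ell\in I_\pm(1)$, then $\varsigma_\ell z\ge|z|-C\ell^{57/2}$ by (12).
- Otherwise $\eta_\ell=1$.

In each case $y>|z|$, which proves the claim. Finally, let

$$\psi'=g+\tfrac12y+\tfrac12Q(\nu_++\nu_-)-Bu^\circ.$$

The corresponding gaps are $g_\pm=g+\frac12(y\mp z)$. They are nonnegative, vanish on $\operatorname{supp}\nu_\pm$, and have a positive sum. As $\ell\to0$, we have $\nu_\pm\to\nu$ weakly-$*$ in $L^\infty$. By compactness, $|\nu_\pm-\nu|_*\to0$ and $Q\nu_\pm\to Q\nu$ in $C^2$. This gives the remaining assertions. □

4.3. **Construction of a local minimizer.** We next replace a diffuse multiplier by one that lives on small discs. The radii have the critical size of [6].

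**Lemma 4.3.** *Let $(\psi,\nu)$ be admissible and $\delta,\varepsilon>0$. There are a finite union $K\subset\{\nu>0\}$ of disjoint closed geodesic discs and a density $0\le\nu_K\in L^{3/2}$ supported in $K$ such that $P\nu_K$ is continuous and*

$$|\theta^\circ+P\nu_K|\le\varepsilon\ \text{ on }K,\qquad\|\nu_K-\nu\|_{-1/2-\delta}\le\varepsilon.$$

*Proof.* On a flat disc of radius $\rho$, the probability density proportional to $(\rho^2-|x|^2)^{-1/2}$ has a constant $\Phi$-potential $\mathsf e(\rho)$. Classically, $\mathsf e(\rho)=\log(2/\rho)$ for $d=2$ and $\mathsf e(\rho)=\pi/(2\rho)$ for $d=3$.

Consider the closed cells of a coordinate grid of width $\ell$ that lie in $\{\nu>0\}$. Let $x_i$ be their centers and $m_i$ their $\nu$-masses. Define $\rho_i$ by

$$C_N\,m_i\,\mathsf e(\rho_i)=-(\theta^\circ+P\nu)(x_i).$$

The right hand side is uniformly positive and $m_i\le C\ell^{d-1}$. Hence $\max\rho_i=o(\ell)$. We transport the flat density of radius $\rho_i$ and mass $m_i$ to $\Gamma$ by the exponential map at $x_i$. Let $\nu_K$ be the sum of these densities. For fixed $\ell$, its mass in a ball of radius $r$ is $O(r^{d-3/2})$, so $P\nu_K$ is continuous.

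On the $i$-th disc, the disc itself contributes $-(\theta^\circ+P\nu)(x_i)+o(1)$ to $P\nu_K$. The other discs contribute a Riemann sum for $P\nu(x_i)$. This sum converges uniformly in $i$, because the kernel is continuous off the diagonal and bounded by the integrable function $C(1+|\Phi|)$. This proves the first estimate for small $\ell$.

It follows that $\langle P\nu_K,\nu_K\rangle$ stays bounded. Since $\nu_K\to\nu$ as measures, the convergence is weak in $H^{-1/2}$ and strong in $H^{-1/2-\delta}$. □

We write $K_t$ for the closed $t$-neighborhood of $K$. The following lemma is proved in the appendix.

**Lemma 4.4.** *Let $K$ be as above and $0<\epsilon<1/4$. For small $t$, let $0\le c\le1/t$ satisfy $c=1/t$ on $K_t$ and $c=0$ outside $K_{2t}$. Then the solutions of (9) and of $(\Lambda+c)v=f$ satisfy*

$$\|\omega\|_{L^\infty(K_{2t})}\le Ct^{1/2-\epsilon},\qquad\|v\|_{L^2(K_{2t})}\le Ct^{1-2\epsilon}\|f\|_0,$$

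*where $C$ depends on $K$ and $\epsilon$, but not on $t$, $c$ or $f$.*

The exponent $2$ arises in the next step. We apply a pressure $\lambda_0$ on $K$ and let it drop to zero across a layer of width $t$. Up to arbitrarily small powers of $t$, the integral in (8) is then at most of order $t^{1/2}/\lambda_0$. The obstacle changes by the reciprocal amount $\lambda_0/t^{1/2}$ in $H^2$. In any weaker Sobolev norm, both quantities can be made small.

**Lemma 4.5.** *Let $(\psi,\nu)$ be admissible, $0<\delta<1/4$ and $\varepsilon>0$. There are $\gamma>1/\varepsilon$ and $0\le w\in C_c^\infty(\{\nu>0\})$ with the following property. Let $\lambda=\gamma^3w^3$, let $c,b$ be given by (6), and let*

$$\theta=\theta^\circ+\alpha Q\lambda-P\mu,\qquad\mu=c\theta. \tag{13}$$

*Then $e:=w+P\lambda+Q(\mu+\nu)$ is smooth, and*

$$\|e\|_{Y_\delta}+\|\lambda\|_0+\|\mu+\nu\|_{-1/2-\delta}+\int\mu\theta\le\varepsilon, \tag{14}$$

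$$\int b\,|\theta|\,v^2\le\varepsilon\|f\|_0^2\qquad\text{whenever }(\Lambda+c)v=f. \tag{15}$$

*Proof.* Take $K$ and $\nu_K$ from Lemma 4.3 with a tolerance $\varepsilon'$. Let $\zeta$ be smooth with $0\le\zeta\le1$, $\zeta=1$ on $K_t$, $\operatorname{supp}\zeta\subset K_{2t}$, and $|\nabla^j\zeta|\le Ct^{-j}$. We set

$$\lambda_0=t^{(1-\delta)/2},\qquad w=3t\lambda_0\zeta,\qquad\gamma=\frac1{3t\lambda_0^{2/3}}.$$

Then $\gamma\to\infty$ as $t\to0$, and

$$\lambda=\lambda_0\zeta^3,\qquad c=\frac{\zeta^2}t,\qquad b=\frac{2\zeta}{3t^2\lambda_0}.$$

Problem (13) has a unique solution by the coercivity of $P^{-1}+c$. It is smooth by bootstrapping. Testing with $\mu$ gives $\|\mu\|_{-1/2}\le C$. Therefore

$$\theta+N(c\theta)=\theta^\circ+\alpha Q\lambda+(N-P)\mu$$

is bounded in $H^{5/2}$. Lemma 3.1 yields $|\theta|\le C\omega$ and $\|\mu\|_{L^1}\le C$, with constants independent of $K$ and $t$.

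By Lemma 4.4, $|\theta|\le Ct^{1/2-\epsilon}$ on $K_{2t}$. In particular, $\int\mu\theta\to0$. Choosing $\epsilon=\delta/20$, we also get

$$\int b|\theta|v^2\le C\,t^{-2}\lambda_0^{-1}\,t^{1/2-\epsilon}\,t^{2-4\epsilon}\|f\|_0^2=Ct^{\delta/4}\|f\|_0^2.$$

This proves (15) for small $t$.

Next, we test the identity

$$P(\mu+\nu_K)=(\theta^\circ+P\nu_K)+\alpha Q\lambda-\theta$$

with $\mu+\nu_K$. This measure is supported in $K_{2t}$ and has uniformly bounded variation. Hence

$$\limsup_{t\to0}\|\mu+\nu_K\|_{-1/2}^2\le C\varepsilon'$$

with $C$ independent of $K$. Thus $\mu+\nu$ is small in $H^{-1/2-\delta}$ if first $\varepsilon'$ and then $t$ are small. Consequently, $Q(\mu+\nu)$ is small in $H^{5/2-\delta}\subset Y_\delta$.

For $m\in\{1,3\}$, we have $\|\zeta^m\|_{C^\sigma}\le Ct^{-\sigma}$ for $0\le\sigma\le2$, and $\|\zeta^m\|_\sigma\le Ct^{1/2-\sigma}$ for $1/2<\sigma\le2$. For $\sigma\ge1$, the latter follows by interpolation. For $\sigma<1$, it follows by estimating $\nabla\zeta^m$ in $H^{\sigma-1}$ with the dual of Hardy's inequality

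$$\|\phi\|_{L^2(K_{2t}\setminus K)}\le Ct^{\varrho}\|\phi\|_\varrho,\qquad0\le\varrho<1/2. \tag{16}$$

Therefore

$$\|\lambda\|_{1-\delta}+\|\lambda\|_{C^{1/2-\delta}}+\|w\|_{Y_\delta}\le Ct^{\delta/2}.$$

Since $P$ has order $-1$, also $\|P\lambda\|_{Y_\delta}\le Ct^{\delta/2}$. This proves (14). □

**Proposition 4.6.** *Let $(\psi,\nu)$ be admissible, $0<\delta<1/4$ and $\varepsilon>0$. There are an admissible pair $(\tilde\psi,\tilde\nu)$, a parameter $\gamma>1/\varepsilon$, and a stationary point $q$ of $F_\gamma$ for the gap function $\tilde\psi$, such that $F_\gamma''(q)\ge\frac34\alpha$ and*

$$\|\tilde\psi-\psi\|_{Y_\delta}+|\tilde\nu-\nu|_*+\|q-q[0,-\nu]\|+\int\mu\theta<\varepsilon.$$

*Proof.* Apply Lemma 4.2 with a small tolerance. The compact sets $\{g_+=0\}$ and $\{g_-=0\}$ are disjoint. Choose a smooth $\varphi$ that equals one near the first and zero near the second. Then apply Lemma 4.5 to $(\psi',\nu_+)$ with a much smaller tolerance, and put

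$$\tilde\psi=\psi'-\varphi e,\qquad\tilde\nu=\nu_-,\qquad q=q[\lambda,\mu].$$

The gap of $(\tilde\psi,\tilde\nu)$ is $g_--\varphi e$. For small $e$, it is nonnegative and vanishes on $\operatorname{supp}\nu_-$. So this pair is admissible.

By (11), the function $G$ associated with $\tilde\psi$, $\lambda$ and $\mu$ is

$$G=\bigl(g_++(1-\varphi)e\bigr)-w.$$

For small $e$, the bracket is nonnegative and vanishes on $\operatorname{supp}w$. Hence $\max(-G,0)=w$. Together with (13), this shows that (5) and (7) hold exactly, so $q$ is stationary. The bound on the Hessian follows from (8), (15) and $\|\Lambda Th\|_0\le C\|h\|$. The remaining estimate follows from (14) and Lemma 4.2. □

4.4. **Passage to the limit.**

*Proof of Theorem 3.2.* Starting from $(\psi_0,\nu_0)$, we apply Proposition 4.6 repeatedly, with $\delta_k\downarrow0$ and tolerances $\varepsilon_k\le2^{-k}$. This gives admissible pairs $(\psi_k,\nu_k)$, parameters $\gamma_k\to\infty$, and stationary points for the gap functions $\psi_k$.

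These stationary points are nondegenerate. By the implicit function theorem, there is $r_k>0$ with the following property. For every gap function $\psi$ with $\|\psi-\psi_k\|_{L^\infty}\le r_k$, the functional $F_{\gamma_k}$ has a stationary point $q_k$ satisfying

$$F_{\gamma_k}''(q_k)\ge\frac\alpha2,\qquad\|q_k-q[0,-\nu_{k-1}]\|+\int\mu_k\theta_k\le2\varepsilon_k. \tag{17}$$

We choose the tolerances successively so small that the following hold.

- The sequence $(\psi_k)$ converges to some $\psi$ in every $Y_\delta$.
- It holds $\|\psi-\psi_k\|_{L^\infty}\le r_k$ for all $k$.
- The sum $\sum\varepsilon_k$ is smaller than $|\nu_0|_*$ and than $\min_{\bar D}(-\theta^\circ-P\nu_0)$.

Then (17) holds for this single $\psi$ and all $k$, which is assertion 1.

The densities $\nu_k$ converge in $|\cdot|_*$ to a measure $\bar\nu\ge0$, $\bar\nu\ne0$, supported in $\bar D$. Hence $q_k\to\bar q:=q[0,-\bar\nu]$. The function $\bar G=\psi+Bu^\circ-Q\bar\nu$ is nonnegative and satisfies $\langle\bar\nu,\bar G\rangle=0$. So the solution of (1) for $\bar q$ has $\bar\lambda=0$, and the multipliers are

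$$\bar\mu=-\bar\nu,\qquad\bar\theta=\theta^\circ+P\bar\nu.$$

The latter is continuous and negative on $\bar D$. The controls $\bar q+tR1$, $t>0$, produce no contact. The derivative of $F$ along this ray is $\langle\bar\mu,1\rangle<0$. This proves assertion 2.

Suppose that a subsequence of $(p_k)$ converges strongly in $V$. By (7), it then holds $\theta_k\to\bar\theta$ in $H^{1/2}$ and $\mu_k\to\bar\mu$ in $H^{-1/2}$. Hence $\int\mu_k\theta_k\to\langle\bar\mu,\bar\theta\rangle>0$, contradicting (17). □

## 5. M-STATIONARITY ABOVE $H^2$

In this section we prove Theorem 3.3. We may assume $s<1/2$. The aim is to show that the functions $\omega_k$ from (9) converge strongly in $H^{1/2}$ near points where $\bar\theta<0$. This rules out the strange term there.

5.1. **A regularity estimate.** The following estimate does not involve the control problem. Its proof combines a ground state representation, cf. [7], with the truncation method for $L^1$ data of [3].

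**Proposition 5.1.** *Let $0\le\chi\in C^\infty$ and $0\le c\in C^{1,s}$. Then the solution of (9) satisfies*

$$\|\chi^2\omega\|_{1-s}^2\le C(1+\Xi),\qquad\Xi:=\int\chi\,|\nabla c|\,\omega^2,$$

*with $C$ independent of $c$.*

*Proof.* By bootstrapping, $\omega\in C^2$. By (3), $\omega>0$. Let $X=X_j$ be $\chi$ times the $j$-th Cartesian component of the tangential gradient. Then $\sum_jX_j^2=\chi^2\Delta$ up to first order terms.

*Estimate on $\Gamma$.* Differentiating (9) gives

$$(\Lambda_0+c)X\omega=[\Lambda_0,X]\omega-\omega Xc. \tag{18}$$

Let $z=X\omega/\omega$. For $\kappa\ge1$, an index $\kappa$ denotes truncation to $[-\kappa,\kappa]$. By (2),

$$\begin{aligned}I&:=\frac12\iint\mathsf k(x,y)\,\omega(x)\omega(y)\,(z(x)-z(y))(z_\kappa(x)-z_\kappa(y))\\&=\langle(\Lambda_0+c)(\omega z),\omega z_\kappa\rangle-\langle(\Lambda_0+c)\omega,\omega zz_\kappa\rangle.\end{aligned}$$

The last pairing equals $\int\omega zz_\kappa\ge0$. The commutator in (18) has order one. Hence $I\le\kappa\Xi+C\|\omega z_\kappa\|_{1/2}$. The inequality

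$$|(\omega z_\kappa)(x)-(\omega z_\kappa)(y)|\le\sqrt{\omega(x)\omega(y)}\,|z_\kappa(x)-z_\kappa(y)|+\kappa|\omega(x)-\omega(y)|$$

gives $\|\omega z_\kappa\|_{1/2}\le C(\kappa+I^{1/2})$. Altogether,

$$I\le C\kappa(1+\Xi). \tag{19}$$

*Estimate on the cylinder.* Let $\mathcal C=\Gamma\times(0,\infty)$, with full gradient $\bar\nabla$, and let $\mathcal Ef(t)=e^{-tL}f$. Then

$$(\mathcal Ef,\phi)_{H^1(\mathcal C)}=\langle Lf,\phi(0)\rangle\qquad\forall\phi\in H^1(\mathcal C).$$

The function $U=\mathcal E\omega$ is positive, bounded in $H^1(\mathcal C)$, and solves $(1-\Delta-\partial_t^2)U=0$. The difference $XU-\mathcal E(X\omega)$ has zero trace and solves this equation with right hand side $[X,\Delta]U$. It is therefore bounded in $H^1(\mathcal C)$.

Put $Z=XU/U$. Then

$$\begin{aligned}J&:=\int_{\mathcal C}U^2|\bar\nabla Z_\kappa|^2=(XU,UZ_\kappa)_{H^1(\mathcal C)}-(U,Z_\kappa XU)_{H^1(\mathcal C)}\\&\le\langle L(\omega z),\omega z_\kappa\rangle-\langle L\omega,\omega zz_\kappa\rangle+C\|UZ_\kappa\|_{H^1(\mathcal C)}\\&\le CI+C(\kappa+J^{1/2}).\end{aligned}$$

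In the last step we used (2) for $L$. By (19), $J\le C\kappa(1+\Xi)$.

Harnack's inequality and the interior gradient estimate give $|Z|\le C_3/t$ for $t\le1$, with $C_3\ge1$. For $\kappa=C_3/r$, the truncation is thus inactive on $r<t<1$. We conclude

$$\int_r^1\|U\,XZ\|_0^2\,\mathrm dt\le\frac{C(1+\Xi)}r,\qquad0<r<1. \tag{20}$$

*Second derivatives.* On each slice $t=\text{const}$, integration by parts gives

$$\int U^2Z^4=\frac12\int Z^3X(U^2)=-\frac32\int U^2Z^2XZ-\frac12\int U^2Z^3\operatorname{div}X.$$

Hence $\|UZ^2\|_0\le\frac32\|U\,XZ\|_0+C\|XU\|_0$. Since $X^2U=U\,XZ+UZ^2$, estimate (20) also holds with $X^2U$ in place of $U\,XZ$.

The difference $\chi^2U-\mathcal E(\chi^2\omega)$ has zero trace and a right hand side bounded in $L^2(\mathcal C)$. It is therefore bounded in $H^2(\mathcal C)$. Summing over $j$, we obtain

$$\int_r^1\|(1-\Delta)e^{-tL}(\chi^2\omega)\|_0^2\,\mathrm dt\le\frac{C(1+\Xi)}r.$$

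A dyadic summation in $r$ yields

$$\int_0^1t^{1+2s}\|(1-\Delta)e^{-tL}(\chi^2\omega)\|_0^2\,\mathrm dt\le C(1+\Xi).$$

By the spectral theorem, the left hand side is equivalent to $\|\chi^2\omega\|_{1-s}^2$. □

5.2. **Uniform bounds and C-stationarity.** From now on we assume the hypotheses of Theorem 3.3. We omit the index $k$ where possible, and all constants are independent of $k$.

The states converge in $V$. By (7), the adjoint states are bounded in $V$ and converge weakly to $\bar p=\alpha(q_D-\bar q)$. So the controls are bounded in $H^1(\Omega)^d$. Consequently,

$$G=\Psi+N\lambda,\qquad\theta+N(c\theta)=\Pi,$$

where $\Psi=\psi+Tq$ is bounded in $H^{2+s}$ and $\Pi=T(u-u_D)$ converges in $H^{5/2}$. For each $k$, bootstrapping gives $G\in H^2\cap C^{1,s}$ and $c,\theta\in C^{1,s}$.

We have

$$\langle\Lambda(G-\Psi),-\Delta G\rangle=\int\nabla\lambda\cdot\nabla G\le0.$$

By Gårding's inequality, $G$ is bounded in $H^{3/2}$. Hence $G\to\bar G\ge0$ uniformly, and $\|w\|_{L^\infty}\to0$.

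Furthermore, $\theta\rightharpoonup\bar\theta$ in $H^{1/2}$ and $\mu=\Lambda(\Pi-\theta)\rightharpoonup\bar\mu$ in $H^{-1/2}$. We pass to a subsequence with $\omega\rightharpoonup\bar\omega$ in $H^{1/2}$. Then $c\omega=1-\Lambda_0\omega$ converges weakly in $H^{-1/2}$ to a measure $\bar m\ge0$. Lemma 3.1 gives

$$|\bar\theta|\le C\bar\omega,\qquad|\bar\mu|\le C\bar m. \tag{21}$$

Since

$$3\int\lambda\omega=-\int c\omega G=\int wc\omega\to0,$$

we get $\langle\bar\lambda,\bar\omega\rangle=\langle\bar m,\bar G\rangle=0$. With (21), this proves the first two relations in (4).

Let $\varphi$ be smooth and $e=\theta-\bar\theta$. Since $[\Lambda,\varphi]$ has order zero,

$$\langle\mu-\bar\mu,\varphi^2e\rangle=-\langle\Lambda(\varphi e),\varphi e\rangle+o(1).$$

Hence $\langle\bar\mu,\varphi^2\bar\theta\rangle\ge\limsup\int\varphi^2c\theta^2\ge0$. Thus $\bar q$ is C-stationary.

5.3. **Localization of the sign.** The positive and negative parts of the integral in (8) could cancel. The nonlocality of $\Lambda_0$ allows us to separate them. We use a growth argument of the type in [16]. By $\mathcal B_r$ we denote the geodesic ball around $x_0$.

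**Lemma 5.2.** *Let $x_0$ be a Lebesgue point of $\bar\theta$ with $\bar\theta(x_0)=-3a<0$. Then there is a ball $\mathcal B$ around $x_0$ such that $-\theta_k\ge a\omega_k$ on $\mathcal B$ for all large $k$.*

*Proof.* Put $z=-\theta-a\omega$. By Lemma 3.1, both $z$ and $(\Lambda_0+c)z$ are uniformly bounded. Recall that $\theta\to\bar\theta$ in $L^2$ and $\omega\le1$. So, for each small $r$, we have $z\ge a$ on at least half of $\mathcal B_r$ once $k$ is large.

We claim that there is $\epsilon_0\in(0,1)$, independent of $\rho$ and $H$, with the following property. If $z\ge-H$ on $\mathcal B_\rho$ for large $k$, then there is $r>0$ such that

$$z\ge\min(0,-H+\epsilon_0)\quad\text{on }\mathcal B_r\text{ for large }k. \tag{22}$$

Finitely many applications of this claim prove the lemma.

Let $r<\rho/4$. Let $0\le\varphi_r\le1$ be a standard cutoff that is zero on $\mathcal B_r$ and one outside $\mathcal B_{2r}$. It satisfies $|\Lambda_0\varphi_r|\le C/r$.

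Suppose that (22) fails for some large $k$. Then $y=z+\epsilon_0\varphi_r$ attains a negative minimum over $\bar{\mathcal B}_\rho$ at a point $x\in\mathcal B_{2r}$. Since $z(x)<0$ and $c\ge0$, we have

$$\Lambda_0y(x)\ge-C-C\epsilon_0/r.$$

On the other hand, the integrand in (3) for $y$ is nonpositive on $\mathcal B_\rho$. On half of $\mathcal B_r$ it is at most $-ar^{-d}/C$. Therefore

$$\Lambda_0y(x)\le-\frac a{Cr}+\frac C\rho.$$

For $\epsilon_0\le a/(2C^2)$ and small $r$, these two inequalities contradict each other. □

5.4. **Exploiting the second-order condition.**

*Proof of Theorem 3.3.* Let $x_0$ and $\mathcal B$ be as in Lemma 5.2, and let $0\le\chi\in C_c^\infty(\mathcal B)$.

*A test direction.* The function

$$f=(\Lambda+c)(\chi\omega)=\chi(1-M\omega)+[\Lambda,\chi]\omega$$

is bounded in $H^{1/2}$. So $h=RNf$ is bounded in $V^0$, and it produces $v=\chi\omega$ in (8). By (10) and Lemma 5.2, $\int\chi^2b\,\omega^3\le C$. Applying this to a larger cutoff, we get

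$$\int_{\operatorname{supp}\chi}b\,\omega^3\le C. \tag{23}$$

Since $c=bw/2$, the Cauchy–Schwarz inequality yields

$$\int\chi^2c\,\omega^2\le C\Bigl(\int c\omega\Bigr)^{1/2}\|w\|_{L^\infty}^{1/2}\to0. \tag{24}$$

*Differentiation of the state equation.* We have $\nabla c=-b\nabla G$ and $\Delta\lambda=b|\nabla G|^2-c\Delta G$. We test the latter identity with $\chi^2\omega$, and insert $\lambda=\Lambda(G-\Psi)$ and $c\omega=1-M\omega-\Lambda\omega$. This gives

$$\int\chi^2b|\nabla G|^2\omega=\langle[\chi^2\Delta,\Lambda]G,\omega\rangle+\langle\chi^2\Delta G,1-M\omega\rangle-\langle\Delta\Lambda\Psi,\chi^2\omega\rangle.$$

The commutator has order two and $G$ is bounded in $H^{3/2}$. So the first two terms are bounded. The regularity of the obstacle enters in the third term, since $\Delta\Lambda\Psi$ is bounded in $H^{s-1}$. Thus

$$\int\chi^2b|\nabla G|^2\omega\le C(1+\|\chi^2\omega\|_{1-s}). \tag{25}$$

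*Compactness.* We combine (23) and (25) by the Cauchy–Schwarz inequality, and then use Proposition 5.1:

$$\Xi^2=\Bigl(\int\chi\,b\,|\nabla G|\,\omega^2\Bigr)^2\le C(1+\|\chi^2\omega\|_{1-s})\le C(1+\Xi)^{1/2}.$$

Hence $\Xi$ is bounded, and $\chi^2\omega$ is bounded in $H^{1-s}$. As $s<1/2$, it converges strongly in $H^{1/2}$. By (24),

$$\langle\bar m,\chi^2\bar\omega\rangle=\lim\int\chi^2c\,\omega^2=0.$$

In view of (21), $\bar\theta=0$ holds $|\bar\mu|$-almost everywhere on $\mathcal B$.

Countably many such balls cover all Lebesgue points at which $\bar\theta$ is negative. Since $|\bar\mu|$-almost every point is a Lebesgue point, we conclude that $\bar\theta\ge0$ holds $|\bar\mu|$-almost everywhere. □

## 6. CONCLUSIONS AND OUTLOOK

We studied limits of local minimizers for the cubic penalty of [11], with a tracking functional and a smooth closed contact boundary. For gap functions below $H^2$, the C-stationarity system cannot be upgraded to M-stationarity. This remains so if the tracking data are smooth and the Hessians are uniformly coercive. Checking the positivity of the reduced Hessians therefore does not exclude limits with two negative multipliers. For gap functions above $H^2$ and tracking data in $H^1$, a uniform lower bound on the Hessians does exclude them.

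Our arguments leave the case $\psi\in H^2$ undecided. The local minimizers of the example are constructed along a sequence of penalty parameters, and we do not claim that they lie on a continuous path. Contact boundaries with an edge, and the simultaneous limit of penalty parameter and mesh size, are not covered and are natural next steps.

## APPENDIX A. PROOF OF LEMMA 4.4

We use the following special cases of Grubb's regularity theorem [9, Thm. 2] for the operator $L$. Let $z\in H^{1/2}$ vanish on $K$ and solve $Lz=f$ in $\Gamma\setminus K$.

- If $f\in L^2$, then $z\in H^\sigma$ for all $\sigma<1$.
- If $z\in L^\infty$ and $f\in L^p$ for all $p<\infty$, then $z\in C^\sigma$ for all $\sigma<1/2$.

The operators $\Lambda$ and $\Lambda_0$ differ from a multiple of $L$ by operators of order zero. These are bounded on $L^p$ for $1<p<\infty$. So both statements also hold for $\Lambda$ and $\Lambda_0$.

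*The pointwise bound.* Let $\omega^0$ vanish on $K$ and solve $\Lambda_0\omega^0=1$ outside $K$. By (2), $0\le\omega^0\le1$. Hence $\omega^0$ is Hölder continuous with every exponent below $1/2$.

Put $\sigma=1/2-\epsilon$. Let $\mathcal J_t$ be a Friedrichs mollifier whose kernel is nonnegative and supported within distance $t$ of the diagonal. The families $t^{-\sigma}(\mathcal J_t-1)$ and $t^{1-\sigma}\mathcal J_t$ are bounded families of pseudodifferential operators of order $\sigma$ and $\sigma-1$, respectively. Therefore

$$|\Lambda_0\mathcal J_t\omega^0|\le Ct^{\sigma-1},\qquad|[\Lambda_0,\mathcal J_t]\omega^0|\le Ct^\sigma.$$

Outside $K_t$ we have $\mathcal J_t\Lambda_0\omega^0=\mathcal J_t1$. So $\Lambda_0\mathcal J_t\omega^0\ge1/2$ there for small $t$. On $K_t$ we have $c=1/t$. Thus, for a large constant $C_4$,

$$(\Lambda_0+c)\bigl(2\mathcal J_t\omega^0+C_4t^\sigma\bigr)\ge1\quad\text{on }\Gamma.$$

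By comparison, $\omega\le2\mathcal J_t\omega^0+C_4t^\sigma$. On $K_{2t}$, the right hand side is at most $Ct^\sigma$.

*The $L^2$ bound.* The argument follows the penalty estimates of Chouly and Hild [5]. Let $\|f\|_0=1$. Let $v^0$ vanish on $K$ and solve $\Lambda v^0=f$ outside $K$. By the closed graph theorem, $\|v^0\|_{1-\epsilon}\le C$. The distribution $m^0=f-\Lambda v^0$ is supported in $K$ and bounded in $H^{-\epsilon}$.

We compare $v^0$ with its translate along a smooth flow that maps $K_{2t}$ into $K$ in time $2t$. This gives

$$\|v^0\|_{L^2(K_{2t})}\le Ct^{1-\epsilon}. \tag{26}$$

The difference $e=v-v^0$ solves $\Lambda e+cv=m^0$. Testing with $e$ yields

$$\mathcal N^2:=\langle\Lambda e,e\rangle+\int cv^2=\langle m^0,e\rangle+\int c\,v\,v^0.$$

On $K$ we have $e=v$, so $\|e\|_{L^2(K)}\le t^{1/2}\mathcal N$. By interpolation,

$$|\langle m^0,e\rangle|\le C\|e\|_{H^\epsilon(K)}\le C\|e\|_{L^2(K)}^{1-2\epsilon}\|e\|_{1/2}^{2\epsilon}\le Ct^{1/2-\epsilon}\mathcal N.$$

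By (26), the integral $\int cvv^0$ obeys the same bound. Hence $\mathcal N\le Ct^{1/2-\epsilon}$ and $\|e\|_{L^2(K)}\le Ct^{1-\epsilon}$. Finally, (16) gives

$$\|e\|_{L^2(K_{2t}\setminus K)}\le Ct^{1/2-\epsilon}\mathcal N\le Ct^{1-2\epsilon}.$$

Together with (26), this proves the assertion. □
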